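# Robustness of Self-Dictionary Mixed-Norm Optimization via a Single Convexity Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Fu and Ma on the noise robustness of self-dictionary mixed-norm optimization for simplex-structured matrix factorization. Its proof transfers the fitting error to the noiseless model, splits and rescales a vector of mixture coefficients, and then recovers the quantity of interest from an auxiliary one. In this letter, we replace these operations by one inequality for the distance to a convex set. The resulting proof is self-contained and uses only the triangle inequality. It covers the constrained and penalized formulations, both convex and nonconvex, and gives a smaller constant for the former. It also establishes the strict inequality in the original statement, apart from two boundary cases in which we show that strictness can fail.**

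***Index Terms*—Distance function, mixed norm, noise robustness, separable matrix factorization.**

## I. Introduction

Many data sets consist of noisy mixtures of a few unknown vectors. A standard model for such data is

$$\mathbf{x}_\ell=\mathbf{A}\mathbf{s}_\ell+\mathbf{v}_\ell,\qquad \mathbf{s}_\ell\ge\mathbf{0},\quad \mathbf{1}^T\mathbf{s}_\ell=1,\qquad \ell=1,\ldots,L, \tag{1}$$

where $\mathbf{A}=[\mathbf{a}_1,\ldots,\mathbf{a}_N]\in\mathbb{R}^{M\times N}$ holds the unknown vectors, $\mathbf{s}_\ell$ holds the mixing proportions, and $\mathbf{v}_\ell$ is noise. In hyperspectral unmixing, for instance, the data are pixels and the $\mathbf{a}_n$'s are spectra of materials [2]. Estimating $\mathbf{A}$ becomes tractable when each of its columns is observed at least once without mixing [3]:

(A1) For some index set $\Lambda=\{\ell_1,\ldots,\ell_N\}$, each $\mathbf{s}_{\ell_n}$ equals the $n$th standard basis vector $\mathbf{e}_n$.

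The task is then to locate $\Lambda$. Self-dictionary methods do so by expressing all the data through a few data points, using either a mixed norm [4], [5] or a linear program [6]–[8]; the two approaches are connected in [9]. Fu and Ma [1] proved that the $l_\infty/l_p$ approach, $0<p\le1$, withstands bounded noise. A counterpart for a smoothed penalty appears in [10].

The main work in [1] is to show that a data point indexed by $\Lambda$ must give a large weight to itself. This is done by a rescaling argument adapted from [8, Lemma 17]. The same argument appears earlier in [7] and is still used in the later analyses [11], [12].

Here we give a simpler proof. We assign to each data point one number, its distance to the convex hull of all columns of $\mathbf{A}$ but one. The pure point of the omitted column exceeds every other point by a margin, and convexity turns this margin directly into the required bound.

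## II. Self-Dictionary Formulations

Write (1) as $\mathbf{X}=\mathbf{A}\mathbf{S}+\mathbf{V}$, and suppose that $\|\mathbf{v}_\ell\|_2\le\epsilon$ for all $\ell$. For $\mathbf{C}\in\mathbb{R}^{L\times L}$, let $\mathbf{c}_\ell$, $\mathbf{c}^\ell$ and $c_{k,\ell}$ denote its columns, rows and entries. Put

$$\mathcal{C}=\{\mathbf{C}:\mathbf{C}\ge\mathbf{0},\ \mathbf{1}^T\mathbf{C}=\mathbf{1}^T\},\qquad \|\mathbf{C}\|_{\infty,p}^p=\sum_{\ell=1}^L\|\mathbf{c}^\ell\|_\infty^p,$$

where $0<p\le1$. The two problems analyzed in [1] are

$$\min_{\mathbf{C}\in\mathcal{C}}\ \|\mathbf{C}\|_{\infty,p}^p\quad\text{s.t.}\quad\|\mathbf{x}_\ell-\mathbf{X}\mathbf{c}_\ell\|_2\le\lambda,\quad \ell=1,\ldots,L, \tag{2}$$

and

$$\min_{\mathbf{C}\in\mathcal{C}}\ \|\mathbf{C}\|_{\infty,p}^p+\lambda\|\mathbf{X}-\mathbf{X}\mathbf{C}\|_F^2. \tag{3}$$

A solution reveals $\Lambda$ if its rows indexed by $\Lambda$ are large and its other rows are small.

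## III. Main Results

Let $\mathcal{K}_n$ be the convex hull of $\{\mathbf{a}_k:k\ne n\}$. The bounds involve the two parameters of [1],

$$\alpha(\mathbf{A})=\min_n\min_{\mathbf{b}\in\mathcal{K}_n}\|\mathbf{a}_n-\mathbf{b}\|_2,\qquad d(\mathbf{S})=\max_{n,\ \ell\notin\Lambda}s_{n,\ell},$$

through the product $\gamma=(1-d(\mathbf{S}))\,\alpha(\mathbf{A})$. We assume $\alpha(\mathbf{A})>0$ and $d(\mathbf{S})<1$, as is needed for the constants below to be defined, and write $[t]_+=\max\{t,0\}$.

**Theorem 1** (cf. [1, Theorem 1])**:** *Suppose that (A1) holds and $\lambda\ge2\epsilon$, and set $c=(2\epsilon+\lambda)/\gamma$. Every minimizer $\mathbf{C}_{\rm opt}$ of Problem (2) obeys*

$$\|\mathbf{c}_{\rm opt}^\ell\|_\infty\ge1-c,\qquad\ell\in\Lambda, \tag{4}$$

$$\|\mathbf{c}_{\rm opt}^\ell\|_\infty\le\big(N(1-[1-c]_+^p)\big)^{1/p},\qquad\ell\notin\Lambda. \tag{5}$$

*Inequality (4) is strict whenever $\epsilon>0$ and $c\ne1$. If $c<1$, then (4) and (5) also hold with $c$ replaced by $\bar c=\lambda/(\gamma-2\epsilon)$.*

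The statement differs from the one printed in [1] in three ways.

1. In [1], (4) is stated as strict without exception, although the proof there gives only "$\ge$". Section V shows that equality can occur when $\epsilon=0$ and when $c=1$, so neither exception can be dropped.
2. The positive part changes nothing for $c\le1$. It gives (5) a meaning for $c>1$.
3. The constant $\bar c$ is an improvement: for $c<1$ we have $\bar c\le c$. With $\lambda=2\epsilon$ it equals $c/(2-c)$, about half of $c$ at low noise.

The same argument handles the penalized problem.

**Theorem 2** (cf. [1, Theorem 2])**:** *Suppose that (A1) holds and $\lambda>0$, and set*

$$\rho=\sqrt{N/\lambda+4(L-N)\epsilon^2},\qquad c'=(\rho+2\epsilon)/\gamma.$$

*Every minimizer $\mathbf{C}_{\rm opt}$ of Problem (3) obeys*

$$\|\mathbf{c}_{\rm opt}^\ell\|_\infty>1-c',\qquad\ell\in\Lambda,$$

$$\|\mathbf{c}_{\rm opt}^\ell\|_\infty\le\big(N(1-[1-c']_+^p)+4\lambda(L-N)\epsilon^2\big)^{1/p},\qquad\ell\notin\Lambda.$$

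## IV. Proof of the Theorems

Relabel the data so that $\ell_n=n$, and write $\mathbf{C}$ for $\mathbf{C}_{\rm opt}$.

We use one textbook fact [14]: the distance $f$ to a compact convex set $\mathcal{K}$ is convex and 1-Lipschitz. That is, for weights $w_i\ge0$ summing to one,

$$f(\mathbf{y})\le\sum_iw_if(\mathbf{z}_i)+\Big\|\mathbf{y}-\sum_iw_i\mathbf{z}_i\Big\|_2. \tag{6}$$

Indeed, if $\mathbf{b}_i\in\mathcal{K}$ is nearest to $\mathbf{z}_i$, then $f(\mathbf{y})\le\|\mathbf{y}-\sum_iw_i\mathbf{b}_i\|_2$, and the triangle inequality gives (6).

### A. Proof of Theorem 1

*Step 1):* Fix $n\in\Lambda$, and let $f$ be the distance to $\mathcal{K}_n$. Then $f(\mathbf{a}_n)\ge\alpha(\mathbf{A})$ and $f(\mathbf{a}_k)=0$ for $k\ne n$. By (1) and (6),

$$f(\mathbf{x}_n)\ge f(\mathbf{a}_n)-\epsilon,\qquad f(\mathbf{x}_\ell)\le s_{n,\ell}f(\mathbf{a}_n)+\epsilon.$$

For $\ell\ne n$ we have $s_{n,\ell}\le d(\mathbf{S})$, so $f(\mathbf{x}_n)-f(\mathbf{x}_\ell)\ge\gamma-2\epsilon$. By (6) again,

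$$\|\mathbf{x}_n-\mathbf{X}\mathbf{c}_n\|_2\ \ge\ \sum_\ell c_{\ell,n}\big(f(\mathbf{x}_n)-f(\mathbf{x}_\ell)\big)\ \ge\ (1-c_{n,n})(\gamma-2\epsilon). \tag{7}$$

The left side is at most $\lambda$. Rearranging,

$$\|\mathbf{c}^n\|_\infty\ \ge\ c_{n,n}\ \ge\ 1-c+\frac{2\epsilon}{\gamma}\,c_{n,n}.$$

This proves (4), and shows that equality in (4) forces $\epsilon(1-c)=0$.

*Step 2):* The matrix $\mathbf{C}^\star=[\mathbf{S}^T,\mathbf{0}]^T\in\mathcal{C}$ has $\|\mathbf{C}^\star\|_{\infty,p}^p=N$. It is feasible, because

$$\|\mathbf{x}_\ell-\mathbf{X}\mathbf{c}^\star_\ell\|_2=\Big\|\mathbf{v}_\ell-\sum_{n=1}^Ns_{n,\ell}\mathbf{v}_n\Big\|_2\le2\epsilon. \tag{8}$$

Optimality and (4) therefore give $\sum_{\ell\notin\Lambda}\|\mathbf{c}^\ell\|_\infty^p\le N-N[1-c]_+^p$, which implies (5).

Finally, if $c<1$, then $\gamma>2\epsilon$ and (7) gives $c_{n,n}\ge1-\bar c$. Step 2 then applies with $\bar c$ in place of $c$. ∎

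### B. Proof of Theorem 2

The residual in (8) vanishes for $\ell\in\Lambda$. Comparing $\mathbf{C}$ with $\mathbf{C}^\star$ thus gives

$$\|\mathbf{C}\|_{\infty,p}^p+\lambda\|\mathbf{X}-\mathbf{X}\mathbf{C}\|_F^2\le N+4\lambda(L-N)\epsilon^2=\lambda\rho^2. \tag{9}$$

Since $\mathbf{C}\ne\mathbf{0}$, we have $\|\mathbf{x}_n-\mathbf{X}\mathbf{c}_n\|_2<\rho$ for $n\in\Lambda$. Inequality (7) holds for every matrix in $\mathcal{C}$, so $(1-c_{n,n})\gamma<\rho+2\epsilon$, which is the first bound. For the second, drop the fitting term in (9) and subtract the contribution of the rows in $\Lambda$, which is at least $N[1-c']_+^p$. ∎

### C. Relation to Earlier Proofs

The simplification is Step 1, which replaces Steps 1 and 2 of [1], that is, its displays (8)–(15). That proof:

- bounds the noiseless residual $\|\mathbf{a}_n-\mathbf{A}\mathbf{S}\mathbf{c}_n\|_2$;
- splits off the $n$th entry $\eta$ of the composite vector $\mathbf{S}\mathbf{c}_n$;
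- divides the remaining entries by $1-\eta$ and checks that the result lies in a simplex;
- converts the bound on $\eta$ into a bound on $c_{n,n}$;
- treats $\eta=1$ separately.

The proof above never forms $\mathbf{S}\mathbf{c}_n$, and so needs no auxiliary coefficient, rescaling or case distinction. The factor $1-c_{n,n}$ in (7) appears simply because the term $\ell=n$ is zero. For the same reason, no noise is charged to the weight that $\mathbf{x}_n$ places on itself. This is the source of both the strictness and the constant $\bar c$.

The other ingredients are not ours. Comparing objective values with $\mathbf{C}^\star$, in Step 2 and in (9), follows [1], and the feasibility bound (8) is known from [6], [13]. Distance to the convex hull of other points underlies the robust simplicial condition and the "robust loner" test of Arora *et al.* [3]. Gillis and Luce [8, Sec. 2.1] observe that a margin analogous to $\gamma$ separates each basis vector from each noiseless mixed point.

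## V. Numerical Examples

Two exactly solvable instances show that the exceptions to strictness in Theorem 1 are needed. They play no role in the proofs above. Both use

$$\mathbf{A}=\begin{bmatrix}-1&1\\1&1\end{bmatrix},\qquad\mathbf{S}=\begin{bmatrix}1&0&1/2\\0&1&1/2\end{bmatrix},$$

so that $\alpha(\mathbf{A})=2$, $d(\mathbf{S})=1/2$ and $\gamma=1$. For a feasible $\mathbf{C}$ of Problem (2), write $t_\ell=\|\mathbf{c}^\ell\|_\infty$.

*Example 1 ($\epsilon=0$):* Let $\mathbf{V}=\mathbf{0}$, $p=1$ and $\lambda\in[0,1]$, so that $c=\lambda$. The first fitting constraint is $2-2c_{1,1}-c_{3,1}\le\lambda$, which implies $2t_1+t_3\ge2-\lambda$. By symmetry, $2t_2+t_3\ge2-\lambda$. Hence the objective $t_1+t_2+t_3$ is at least $2-\lambda$. The feasible matrix

$$\begin{bmatrix}1-\lambda&0&(1-\lambda)/2\\0&1-\lambda&(1-\lambda)/2\\\lambda&\lambda&\lambda\end{bmatrix}$$

attains this value. It is therefore optimal, and it has $t_1=1-c$.

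*Example 2 ($\epsilon>0$, $c=1$):* Let $p=1/2$, $\epsilon=1/18$, $\lambda=8/9$ and $\mathbf{v}_1=-\mathbf{v}_2=-\mathbf{v}_3=[\epsilon,0]^T$. The first two fitting constraints are

$$17c_{2,1}+8c_{3,1}\le8,\qquad17c_{1,2}+9c_{3,2}\le8.$$

Since the columns sum to one, they give

$$17c_{1,1}+9c_{3,1}\ge9,\qquad 17c_{2,2}+8c_{3,2}\ge9,\qquad 9(1-c_{2,2})\le8.$$

Thus $t_1,t_2\ge(1-t_3)/2$ and $t_2\ge1/9$.

If $t_3\le1/9$, then $t_1,t_2\ge4/9$, and the objective $\sqrt{t_1}+\sqrt{t_2}+\sqrt{t_3}$ is at least $4/3$. If $t_3\ge1/9$, then $\sqrt{t_1}+\sqrt{t_3}\ge1$, because the concave function $\sqrt{(1-t)/2}+\sqrt t$ equals one at both $t=1/9$ and $t=1$. The objective is again at least $4/3$. The feasible matrix

$$\begin{bmatrix}0&0&0\\0&1/9&0\\1&8/9&1\end{bmatrix}$$

attains $4/3$. It is therefore optimal, and it has $t_1=0=1-c$.

## VI. Conclusion

Both robustness theorems of Fu and Ma follow from the convexity inequality (6) and a comparison with the true coefficient matrix. Applying (6) to the observed data removes the rescaling argument used in earlier analyses. For the constrained problem, it also improves the constant and corrects the strictness claim.
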